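# Extreme k-Center Clustering by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni, Esfandiari, Fischer, and Mirrokni (2021) showed that $k$-center in constant-dimensional Euclidean space can be approximated on machines too small to store $k$ points. Their randomized algorithm uses $\widetilde O(n^\varepsilon)$ space per machine, $\widetilde O(n^{1+\varepsilon})$ total work and $O(\log\log n)$ rounds, and opens $k(1+o(1))$ centers for an $O(\log\log\log n)$-approximation. We give a short proof of this theorem. It rests on one procedure: for each of $d+1$ shifted grids in turn, delete all but one point from every cell. The analysis needs only the pigeonhole principle and the triangle inequality. Within the same space and work bounds, the resulting algorithm is deterministic, takes $O(1)$ rounds, and gives an $O(1)$-approximation with at most $k$ centers.

## 1 Introduction

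When a massive dataset is divided into very many clusters, even the list of centers may not fit on one machine. This rules out the usual strategy of summarizing the data and clustering the summary in one place. We show that, for $k$-center in low dimension, sorting can take the place of that strategy.

**Problem Statement:** The input is a set $V$ of $n$ distinct points in $\mathbb R^d$ and an integer $1\le k<n$. (For $k\ge n$, return $V$.) The *cost* of a set $S\subseteq V$ of centers is $\max_{v\in V}\min_{s\in S}\|v-s\|_2$, and OPT is the least cost achievable with at most $k$ centers. We fix an optimal solution and assign every point to a closest center. This partitions $V$ into at most $k$ *optimal clusters*.

**Approximation Algorithms:** A solution is $\alpha$-approximate if its cost is at most $\alpha\,\mathrm{OPT}$. The classical sequential 2-approximations (Gonzalez 1985; Hochbaum and Shmoys 1986) use the fact that points which are pairwise far apart lie in different optimal clusters, so there are at most $k$ of them. We count centers in the same way.

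**Scalable Distributed Algorithms:** In the Massively Parallel Computation (MPC) model, the input and output are spread over machines with $O(n^\varepsilon)$ words of memory each. In a round, every machine computes locally and then sends and receives $O(n^\varepsilon)$ words. The *total work* counts all operations and all words sent. As usual for geometric algorithms, a coordinate occupies one word, and comparisons, arithmetic and the floor function have unit cost. Both $d\ge1$ and $\varepsilon\in(0,1)$ are constants, on which the $O(\cdot)$ notation may depend. Logarithms are to base 2.

The main theorem of Bateni et al. (2021, Theorem 1.1) gives an MPC algorithm with $O(\log\log n)$ rounds, $\widetilde O(n^\varepsilon)$ space per machine and $\widetilde O(n^{1+\varepsilon})$ total work. With high probability, it returns $k(1+o(1))$ centers of cost $O(\log\log\log n)\cdot\mathrm{OPT}$. It repeatedly samples hubs, groups the points around them by locality-sensitive hashing, and clusters each group greedily. The proof bounds the group sizes and follows the shrinking of the optimal clusters through several concentration arguments. Coy, Czumaj, and Mishra (2023) refined this analysis to obtain the ratio $O(\log^* n)$.

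The closest work to ours, and the simplest earlier route to the theorem that we know, is due to Czumaj, Gao, Ghaffari, and Jiang (2025). They achieve ratio $2+\eta$, for any fixed $\eta>0$, with $k$ centers in $O(1)$ rounds and near-linear total memory, with probability at least $1-1/n$. They round the input to a fine grid and decompose space into $O(d)$ families of well-separated regions of bounded diameter. A packing bound shows that each region fits on a machine. They then build a maximal independent set greedily, family by family, with each chosen point eliminating its neighbors in later families.

### 1.1 Our Approach and Contribution

We prove the following statement, which is at least as strong as the theorem of Bateni et al. in every parameter.

**Theorem 1.1.** *For any $n$ points in $\mathbb R^d$, at most $k$ centers of cost at most $4\sqrt d\,(d+1)^2\,\mathrm{OPT}$ can be computed deterministically in $O(1)$ MPC rounds, using $O(n^\varepsilon)$ space per machine and $O(n^{1+\varepsilon}\log n)$ total work.*

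No assumption is made on the *spread* of the input, that is, the ratio of its largest to its smallest distance.

Our contribution is the proof. Constant ratio in constant rounds was first obtained by Czumaj et al. (2025), whose ratio and total memory are better than those of Theorem 1.1.

Like Bateni et al., we repeatedly partition the points and collapse each part, at an additive cost per repetition. Our partitions, however, are $d+1$ fixed grids, and each cell collapses to a single point. Two nearby points share a cell in some grid, so they cannot both survive. There are only $d+1$ repetitions, so every point stays close to a survivor.

This removes the main steps of the earlier proofs. Nothing is sampled, so there is no concentration argument. A cell is never gathered on one machine, so there is no bound on group sizes and no packing argument. No cell consults another, so there is no neighbor search, no decomposition into separated regions and no greedy independent set. The procedure never even evaluates a distance.

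The only outside result that we use is parallel sorting.

**Fact 1.2** (Goodrich 1999). *Let $n\le N\le n^{O(1)}$. Up to $N$ records of $O(1)$ words each can be sorted deterministically in $O(1)$ rounds, with $O(n^\varepsilon)$ space per machine and $O(N\log N)$ total work.*

This is Goodrich's bound of $O(\log N/\log(h+1))$ rounds with $h=\Theta(n^\varepsilon)$ records per machine. The sorted records occupy consecutive machines, so each record can also learn its rank and its predecessor. Broadcasting a word, counting records, and numbering them in order to spread them evenly all take $O(1)$ rounds and linear work along a tree of fan-out $\lceil n^\varepsilon\rceil$ (see Goodrich, Sitchinava, and Zhang 2011).

### 1.2 Roadmap of the Paper

Section 2 presents the procedure SHIFT-AND-THIN, which solves the problem once it is given a suitable radius. As a warm-up, Section 3 handles inputs of polynomial spread by trying $O(\log n)$ radii. Section 4 finds the radius for arbitrary inputs and proves Theorem 1.1.

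### 1.3 Other Related Works

The individual ingredients below are known. Shifted grids go back to Hochbaum and Maass (1985). The pigeonhole argument that $d+1$ diagonal shifts suffice, which we reprove in Lemma 2.3, is taken from Chan (1998); see also Chan, Har-Peled, and Jones (2020). Grids are a standard tool for computing nets and $k$-center solutions sequentially (e.g., Har-Peled and Raichel 2015). Czumaj et al. (2025) keep one point per cell as a preprocessing step. Our observation is that this step, repeated over the $d+1$ shifts, already does all of the clustering.

Searching a short list that approximates all pairwise distances is a standard use of well-separated pair decompositions (Callahan and Kosaraju 1995), which Oh and Shin (2026) construct in $O(1)$ MPC rounds. For our purpose the gaps between sorted coordinates supply such a list, and we search it by the folklore multiway form of binary search. A randomized way to narrow down the radius is to project onto a random line (Filtser et al. 2025, Lemma 2.2).

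## 2 A Grid-based Thinning Procedure

Fix a radius $r>0$. For $j\in\{0,\dots,d\}$, *grid $j$* partitions $\mathbb R^d$ into half-open cubes of side $(d+1)r$, one of which has a corner at $(jr,\dots,jr)$. The cell containing $x$ has the label
$$\mathrm{cell}_j(x)=\left(\left\lfloor\frac{x_1/r-j}{d+1}\right\rfloor,\ \dots,\ \left\lfloor\frac{x_d/r-j}{d+1}\right\rfloor\right).$$

**Algorithm 1** SHIFT-AND-THIN$(V,r)$

> **Input:** points $V$, radius $r>0$
>
> 1. $S\leftarrow V$
> 2. **for** $j\leftarrow0$ **to** $d$ **do**
> 3. $\quad$ In every cell of grid $j$ that meets $S$, keep the lexicographically first point of $S$ and delete the others
> 4. **end for**
>
> **Output:** $S$

### 2.1 Analysis of Approximation Ratio

**Lemma 2.1.** *The output of* SHIFT-AND-THIN$(V,r)$ *has cost at most $\sqrt d\,(d+1)^2r$.*

*Proof.* Initially $S$ has cost $0$. A point deleted in a pass shares a cell with a point kept in that pass, and cells have diameter $\sqrt d\,(d+1)r$. By the triangle inequality, each of the $d+1$ passes raises the cost by at most this amount. □

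### 2.2 Analysis of Rounds, Memory and Work

**Lemma 2.2.** *The output of* SHIFT-AND-THIN *and its size can be computed in $O(1)$ rounds, with $O(n^\varepsilon)$ space per machine and $O(n\log n)$ total work.*

*Proof.* In pass $j$, sort the pairs $(\mathrm{cell}_j(x),x)$ for $x\in S$ lexicographically, and delete every point whose predecessor has the same cell label. The procedure thus consists of $d+1$ applications of Fact 1.2, followed by a count. □

### 2.3 Number of Centers in an Optimal Cluster

**Lemma 2.3.** *Any two distinct points $x,y$ in the output of* SHIFT-AND-THIN$(V,r)$ *satisfy $\|x-y\|_\infty>r$.*

*Proof.* Suppose that $\|x-y\|_\infty\le r$. The labels $\mathrm{cell}_j(x)$ and $\mathrm{cell}_j(y)$ differ in coordinate $i$ exactly when the interval
$$\big(\min(x_i,y_i)/r,\ \max(x_i,y_i)/r\big]$$
contains an integer congruent to $j$ modulo $d+1$. This half-open interval has length at most $1$, so it contains at most one integer. Hence each of the $d$ coordinates separates $x$ from $y$ in at most one of the $d+1$ grids. In some grid $j$, therefore, $x$ and $y$ share a cell, and they cannot both survive pass $j$. □

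Let $D$ be the largest $\ell_\infty$-distance between two points in the same optimal cluster. Since $k<n$, some optimal cluster has two points. Every point is within Euclidean distance OPT of its center, so
$$0<D\le2\,\mathrm{OPT}.$$
Call a radius $r$ *feasible* if SHIFT-AND-THIN$(V,r)$ returns at most $k$ points.

**Lemma 2.4.** *Every $r\ge D$ is feasible. For every $r\le 2D$, the output has cost at most $4\sqrt d\,(d+1)^2\,\mathrm{OPT}$.*

*Proof.* If $r\ge D$, Lemma 2.3 leaves at most one point in each optimal cluster. The second claim follows from Lemma 2.1 and $2D\le4\,\mathrm{OPT}$. □

It remains only to find a feasible radius that is at most $2D$.

## 3 A Simplified Algorithm

Bateni et al. choose the radius by running $O(\log n)$ guesses in parallel. The same works here if the spread is polynomial. Suppose that all $\ell_\infty$-distances between input points lie in $[1,\Delta]$ for a known $\Delta\le n^{O(1)}$. Run SHIFT-AND-THIN for $r=1,2,4,\dots,2^{\lceil\log\Delta\rceil}$ in parallel, and return the output for the smallest feasible $r$.

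One of these radii lies in $[D,2D)$ and is therefore feasible. By Lemma 2.4, we obtain at most $k$ centers with the cost claimed in Theorem 1.1. By Lemma 2.2, this takes $O(1)$ rounds, $\widetilde O(n^\varepsilon)$ space per machine and only $\widetilde O(n)$ total work.

## 4 The Final Algorithm

We now drop the assumption on the spread.

### 4.1 Algorithm Description

**Phase 1** lists $O(n\log n)$ candidate radii. Sort the coordinates of the points along each of the $d$ axes, and call a positive difference between consecutive values a *gap*. The candidates are the gaps multiplied by small powers of two.

**Phase 2** searches the sorted candidates, testing $b=\lceil n^\varepsilon\rceil\ge2$ of them at a time.

**Algorithm 2** GRID-$k$-CENTER$(V,k)$

> **Input:** set $V$ of $n$ points, number of centers $k$
>
> Phase 1:
>
> 1. Compute the gaps along all $d$ axes
> 2. Sort the numbers $2^tg$, for all gaps $g$ and integers $0\le t\le\lceil\log n\rceil$, into $r_1\le\dots\le r_m$
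>
> Phase 2:
>
> 3. $(L,U)\leftarrow(0,m)$
> 4. **while** $U-L>1$ **do**
> 5. $\quad$ $i_c\leftarrow\min\{L+c\lceil(U-L)/b\rceil,\ U\}$ for $c=0,\dots,b$
> 6. $\quad$ Run SHIFT-AND-THIN$(V,r_{i_c})$ for $c=1,\dots,b$ in parallel
> 7. $\quad$ $(L,U)\leftarrow(i_{c-1},i_c)$ for the least $c\ge1$ such that $r_{i_c}$ is feasible
> 8. **end while**
>
> **Output:** SHIFT-AND-THIN$(V,r_U)$

### 4.2 Analysis of Phase 1

There are fewer than $dn$ gaps, so $m=O(n\log n)$.

**Lemma 4.1.** *There is an index $i^*$ with $D\le r_{i^*}<2D$.*

*Proof.* The number $D>0$ is the difference between the coordinates of two input points along some axis. It is therefore a sum of fewer than $n$ gaps, and the largest of these, $g$, satisfies $g\le D\le ng$. The least integer $t\ge0$ with $2^tg\ge D$ satisfies $t\le\lceil\log n\rceil$ and $2^tg<2D$. □

### 4.3 Analysis of Phase 2

Feasibility need not be monotone in $r$. The search uses only the fact that every infeasible radius is smaller than $D$.

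**Lemma 4.2.** *Phase 2 ends after at most $\lceil\log_b m\rceil=O(1)$ iterations, with $r_U$ feasible and $r_U<2D$.*

*Proof.* We maintain the invariant that $r_U$ is feasible and $L<i^*$. It holds initially by Lemma 2.4, because $r_m\ge r_{i^*}\ge D$.

In each iteration $i_b=U$, so the index $c$ in line 7 exists, and the new $r_U$ is feasible. If $c=1$, then $L$ is unchanged. Otherwise the new $r_L$ is infeasible, so $r_L<D\le r_{i^*}$ by Lemma 2.4, and again $L<i^*$.

An iteration replaces $U-L$ by at most $\lceil(U-L)/b\rceil$. It thus turns a bound $U-L\le b^t$, for an integer $t\ge 1$, into $U-L\le b^{t-1}$. This gives the bound on the number of iterations. At the end $U\le L+1\le i^*$, so $r_U\le r_{i^*}<2D$. □

*Proof of Theorem 1.1.* By Lemmas 4.2 and 2.4, GRID-$k$-CENTER returns at most $k$ points of $V$, with cost at most $4\sqrt d\,(d+1)^2\,\mathrm{OPT}$. We now count its resources.

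Phase 1 finds the gaps with $d$ sorts. Each gap is sent to a machine of its own, which writes down its $O(\log n)$ candidates. One more sort orders the candidates. This takes $O(1)$ rounds and $O(n\log^2n)$ work.

For Phase 2, we give a copy of $V$ to each of $b$ groups of $\lceil n/b\rceil$ machines. To do so, move the $\ell$-th point to a machine of its own, which forwards it to machine $\lceil\ell/b\rceil$ of every group. Each machine sends and receives $O(b)$ words, and the work is $O(bn)$.

In each iteration, a coordinator broadcasts $(L,U)$. The machine holding $r_{i_c}$ sends it to the first machine of group $c$, for $b$ messages in all. Each group broadcasts its radius internally, tests it by Lemma 2.2, and reports one bit to the coordinator. An iteration therefore takes $O(1)$ rounds, $O(n^\varepsilon)$ space per machine and $O(bn\log n)$ work.

There are $O(1)$ iterations and one final call to SHIFT-AND-THIN. In total, the algorithm uses $O(1)$ rounds, $O(n^\varepsilon)$ space per machine and $O(n^{1+\varepsilon}\log n)$ work, and every step is deterministic. □
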